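# The Minimax Cost Of Forecasting With Learned Variances In Dynamic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In dynamic linear regression the coefficient vector performs a random walk in $\mathbb R^n$. The optimal forecaster is a Kalman filter that depends on one unknown number, the ratio of the two noise variances. Kozdoba, Moroshko, Mannor and Crammer showed that the variances can be learned at a rate of roughly $T^{-1/2}$. We determine how much of such a guarantee can be passed on to the filter, for arbitrary unit observation vectors, Gaussian noise and a bounded variance ratio. The rate does not transfer: for every $n\ge2$, no procedure converges to the Kalman filter uniformly over the observation vectors. As $T\to\infty$ and then $n\to\infty$, the minimax excess squared error is asymptotic to $\frac{64}{27}n^2$ for the last forecast and to $\frac{256}{729}n^3$ for the state. The minimax cumulative forecasting regret is asymptotic to $\frac{256}{729}n^3\log T$. We also find the regret up to absolute constants for all $n,T\ge2$, and for each individual sequence of observation vectors. The lower bounds come from an explicit construction, and the upper bounds hold at every local maximum of the likelihood.

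## 1 Introduction

A dynamic linear regression is the system

$$X_t=X_{t-1}+h_t,\qquad Y_t=\langle X_t,u_t\rangle+z_t,\qquad X_0=0. \tag{1}$$

The state $X_t\in\mathbb R^n$ is hidden. The scalars $Y_t$ are observed, and the deterministic sequence $u=(u_t)$, called the *design*, is known. We take the noises $h_t\sim N(0,\sigma^2\mathrm{Id})$ and $z_t\sim N(0,\eta^2)$ to be independent. Throughout,

$$|u_t|=1,\qquad \sigma>0,\qquad \theta:=\eta^2/\sigma^2\in[0,1].$$

The Kalman filter computes the conditional mean $\bar x_t$ of $X_t$ given $Y_1,\dots,Y_t$, and forecasts $Y_t$ by $\bar y_t=\langle\bar x_{t-1},u_t\rangle$. It depends on the variances only through $\theta$.

Kozdoba et al. (2022) introduced an estimator of $\sigma^2$ and $\eta^2$, called STVE. They bounded its error by $T^{-1/2}$, up to logarithms and a factor determined by the spectrum of a design-dependent operator $R$. Their experiments insert the estimates into the Kalman filter, but their theorems concern only the variances. The natural strengthening would say that the resulting filter approaches the true one at the same rate, again under the control of the spectrum of $R$. We show that no estimator has this property, and we find the best guarantees that are possible.

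Let $\hat y_t$ denote a function of $Y_1,\dots,Y_{t-1}$, and $\hat x_T$ a function of $Y_1,\dots,Y_T$. Both may depend on the whole design. Define

$$\mathrm{Reg}(n,T)=\sup_u\inf_{\hat y}\sup_{\sigma,\theta}\ \sigma^{-2}\sum_{t\le T}\mathbb E\big[(Y_t-\hat y_t)^2-(Y_t-\bar y_t)^2\big], \tag{2}$$

$$\mathrm{State}(n,T)=\sup_u\inf_{\hat x_T}\sup_{\sigma,\theta}\ \sigma^{-2}\,\mathbb E\big[|X_T-\hat x_T|^2-|X_T-\bar x_T|^2\big]. \tag{3}$$

Let $\mathrm{Last}(n,T)$ be defined as in (2), keeping only the term $t=T$. We prove that, as $T\to\infty$ and then $n\to\infty$,

$$\mathrm{Reg}(n,T)\sim\frac{256}{729}\,n^3\log T,\qquad \mathrm{State}(n,T)\sim\frac{256}{729}\,n^3,\qquad \mathrm{Last}(n,T)\sim\frac{64}{27}\,n^2 .$$

The last two quantities stay bounded away from zero for every $n\ge2$, even though $\theta$ is learned at rate $T^{-1/2}$ on every design.

The regret is also larger than the classical theory suggests. In regular prediction problems an unknown parameter costs the innovation variance times $\log T$ (Wei, 1987). Here the average innovation variance is at most $(n+2)\sigma^2$, which suggests a regret of $n\log T$. The actual worst case is larger by a factor of order $n^2$. The reason is that a design can use most of its steps to keep the information about $\theta$ low, while asking for a few forecasts that depend strongly on $\theta$.

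Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 states the main results. Section 5 gives the inequalities behind the upper bounds, and Section 6 the construction behind the lower bounds. The proofs are in the Supplementary Material.

## 2 Literature

Background on the Kalman filter can be found in Anderson and Moore (1979). The closest work falls into three groups.

(i) *Parameter estimation.* Besides Kozdoba et al. (2022), finite sample bounds were given by Dicker and Erdogdu (2015) for general random effects models. The empirical variance of the eigenvalues plays a role there similar to that of our $I_t$ below. Jadbabaie et al. (2021) estimate the transition matrix of a time-varying regression with stable dynamics. These results bound parameter errors, not the error of the filter.

(ii) *Prediction with estimated variances.* Approximating the excess error by a squared derivative of the predictor, divided by the Fisher information, is classical. See Kackar and Harville (1984) and Prasad and Rao (1990) for mixed models, and Ansley and Kohn (1986) for state space models. Kutoyants (2023) proves an asymptotic minimax bound for adaptive filtering of a time-invariant scalar system. Theorem 3 below is a two-sided finite sample form of this approximation, uniform over designs. Its lower half uses the van Trees method (Gill and Levit, 1995), which Ziemann and Sandberg (2022) applied to regret in adaptive control.

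(iii) *Regret against the Kalman filter.* Polylogarithmic forecasting regret is known for time-invariant systems (Tsiamis and Pappas, 2020; Ghai et al., 2020). That work approximates a steady-state filter, which (1) need not have. Ye et al. (2026) prove a linear regret lower bound for state estimation with unknown system matrices, using different systems that produce the same outputs. In our setting the system matrices are known and the parameter is identifiable. For time-varying regression, Adjakossa et al. (2020) aggregate Kalman recursions online, and Jacobsen and Cutkosky (2024) bound dynamic regret against arbitrary comparator paths, which is a different benchmark from (2).

To our knowledge, neither the order nor the constants of the three minimax quantities above were known. The new ingredients are the inequalities in Lemmas 6 and 7, and the designs of Section 6, for which they are asymptotically tight.

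## 3 Notation

The letters $c,c'$ denote positive absolute constants whose values may vary, and $\asymp$ means equality up to such constants. We write $A^*$ for the transpose, $\|A\|_{HS}$ for the Hilbert–Schmidt norm, and $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$. Logarithms are natural.

Let $Y^t=(Y_1,\dots,Y_t)$. Let $U_t$ be the matrix with rows $u_s^*$, and $\Gamma_t$ the matrix with columns $s\,u_s$, for $s\le t$. Set

$$K_t=\big(\min(r,s)\langle u_r,u_s\rangle\big)_{r,s\le t},\qquad W_t(\theta)=(K_t+\theta\,\mathrm{Id})^{-1}.$$

In the notation of Kozdoba et al. (2022), $K_T=O_uS(O_uS)^*$ and $W_T(0)=R^*R$. The covariance of $Y^t$ is $\sigma^2W_t(\theta)^{-1}$, and $\mathbb E X_t(Y^t)^*=\sigma^2\Gamma_t$. Therefore the filtered state, its error covariance and the innovation variance are

$$\bar x_t(\theta)=\Gamma_tW_t(\theta)Y^t,\qquad C_t(\theta)=t\,\mathrm{Id}-\Gamma_tW_t(\theta)\Gamma_t^*,\qquad v_t(\theta)=\langle C_{t-1}(\theta)u_t,u_t\rangle+1+\theta, \tag{4}$$

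the last two in units of $\sigma^2$. These formulas make sense for all $\theta\ge0$. The function $v_t$ is increasing, and $v_t(\theta)\le t+\theta$. We write

$$V_t(\theta)=\Big(\prod_{s\le t}v_s(\theta)\Big)^{1/t}=\det(K_t+\theta\,\mathrm{Id})^{1/t}.$$

## 4 Overview of the approach

Forecasts and state estimates can be treated together. Let $A$ be a matrix with $n$ columns, and let $\hat\mu$ be an estimator of $AX_t$ based on $Y^t$. Since $\bar x_t(\theta)$ is the conditional mean, the normalized excess squared error of $\hat\mu$ equals

$$\mathcal E(\hat\mu)=\sigma^{-2}\,\mathbb E\,|\hat\mu-A\bar x_t(\theta)|^2 .$$

The choice $A=\mathrm{Id}$ gives the quantity in (3). The choice $A=u_{t+1}^*$ gives term $t+1$ of (2).

Two quantities control $\mathcal E$. The first is the *sensitivity* of the filter to $\theta$,

$$G_t(A,\theta)=\sigma^{-2}\,\mathbb E\,|A\bar x_t'(\theta)|^2=\operatorname{tr}\big(A\Gamma_tW_t(\theta)^3\Gamma_t^*A^*\big),\qquad g_t(\theta)=G_{t-1}(u_t^*,\theta). \tag{5}$$

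The second is the Fisher *information* about $\theta$ when $\sigma$ is unknown. If $w_1,\dots,w_t$ are the eigenvalues of $W_t(\theta)$ and $\bar w$ is their mean, it equals

$$I_t(\theta)=\frac12\sum_{i}(w_i-\bar w)^2=\frac1{4t}\sum_{i,j}(w_i-w_j)^2. \tag{6}$$

We put $g_1=I_0=0$. The upper bounds are attained by the following standard procedure.

> **Algorithm 1: Kalman filter at a stationary point of the likelihood**
>
> 1. **Input:** $Y^t$ and $u_1,\dots,u_{t+1}$.
> 2. Form the profile likelihood criterion $\ell(\tau)=t\log\langle W_t(\tau)Y^t,Y^t\rangle-\log\det W_t(\tau)$.
> 3. Choose, measurably, any $\hat\theta_t\in[0,1]$ such that $\ell'(\hat\theta_t)(\tau-\hat\theta_t)\ge0$ for all $\tau\in[0,1]$.
> 4. **Output:** $\hat x_t=\bar x_t(\hat\theta_t)$ and $\hat y_{t+1}=\langle\hat x_t,u_{t+1}\rangle$. The first forecast is $\hat y_1=0$.

Every local minimizer of $\ell$ on $[0,1]$ satisfies the condition in step 3, so non-convexity of the likelihood is not an obstacle. We now state the results, beginning with the finite sample rates.

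**Theorem 1.** *For all $n\ge2$ and $T\ge2$,*

$$\mathrm{Reg}(n,T)\asymp\begin{cases}T\log\big(1+\min\{T,\ n,\ n^3/T\}\big),& T\le n^3,\\[2pt] n^3\log\big(1+T/n^3\big),& T\ge n^3,\end{cases} \tag{7}$$

*and $\mathrm{Last}(n,T)\asymp\min\{T,n^2\}$. For $T\ge n^3$, we also have $\mathrm{State}(n,T)\asymp n^3$.*

**Theorem 2.** *Fix $n\ge2$ and let $T\to\infty$. The lower and upper limits of $\mathrm{Reg}(n,T)/\log T$, and those of $\mathrm{State}(n,T)$, lie in the interval*

$$\Big[\ \frac{64}{27}\max_{1\le m<n}m^2(n-m),\quad \frac{256}{729}\,n^3+c\,n^{5/2}\ \Big]. \tag{8}$$

*The lower and upper limits of $\mathrm{Last}(n,T)$ lie in $\big[\frac{64}{27}(n-1)^2,\ \frac{64}{27}(n+2)^2\big]$.*

The maximum in (8) is over integers, and the left endpoint is $\frac{256}{729}n^3-O(n)$. Algorithm 1 attains all the upper bounds in both theorems. The proofs pass through a result for a single design.

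**Theorem 3.** *(a) For every design, every $t\ge1$, $A$, $\sigma>0$ and $\theta\in[0,1]$, Algorithm 1 satisfies*

$$\mathbb E(\hat\theta_t-\theta)^2\le\frac{c}{1+I_t(\theta)},\qquad \mathcal E(A\hat x_t)\le\frac{G_t(A,\theta)}{1+I_t(\theta)}\Big(1+\frac{c}{\sqrt{1+I_t(\theta)}}\Big). \tag{9}$$

*(b) For every $\varepsilon\in(0,1]$ there is a prior $q$ on $\{1\le\sigma^2\le e,\ 0\le\theta\le\varepsilon\}$ such that, for every design, every $t\ge1$ and $A$, and every estimator $\hat\mu$,*

$$\int\mathcal E(\hat\mu)\,dq\ \ge\ \frac{(1+4\varepsilon)^{-6}\,G_t(A,0)}{\big(\sqrt{I_t(0)}+c/\varepsilon\big)^2}. \tag{10}$$

**Corollary 4.** *On any fixed design, the minimax value of $\mathcal E$ is $\asymp G_t(A,0)/(1+I_t(0))$. The minimax regret up to time $T\ge2$ is*

$$\asymp\ \sum_{t\le T}\frac{g_t(0)}{1+I_{t-1}(0)}. \tag{11}$$

*In particular, it is at most $c\,\big(\max_{t\le T}v_t(0)\big)\log T$.*

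We comment on what these results say about the bounds of Kozdoba et al. (2022).

First, by (9) and (17) below, $\mathbb E(\hat\theta_T-\theta)^2\le cn^2/T$ on every design. Thus $\theta$ is learned once $T\gg n^2$, whereas by (7) the average regret becomes small only when $T\gg n^3$. Since the lower bounds hold for all procedures, no improvement of STVE can close this gap.

Second, the spectrum of $R$ determines $I_T$, but its limiting shape does not determine the regret. On a design that cycles through $\lceil n/2\rceil$ basis vectors we have $v_t(0)\le n$, so the regret is $O(n\log T)$. The design that proves (7) for $T\ge n^3$ differs from this one at $O(n\log T)$ steps. The two matrices $K_T$ then differ by a matrix of rank $O(n\log T)$, so the two operators $R$ have the same limiting spectral distribution.

Third, all the errors here are additive. In our examples the true filter also makes large errors at the critical times, and what fails to vanish is the distance between the two filters. This requires $n\ge2$. For $n=1$ we have $C_t(0)=0$, and (14) and (17) give $\mathrm{State}(1,T)\le c/T$.

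## 5 Properties of $G_t$ and $I_t$

By Theorem 3, it remains to find how large sensitivity can be relative to information. We compare both with the innovation variances, whose sum is limited by the Riccati recursion.

**Lemma 5.** *For every $\tau\ge0$,*

$$\operatorname{tr}C_t(\tau)+\sum_{s\le t}v_s(\tau)\le(n+2\tau)\,t. \tag{12}$$

*In particular, $V_t(\tau)\le n+2\tau$.*

The next lemma bounds the sensitivity at $\theta$ by a variance computed at another ratio $\tau$. Taking $\tau$ large gives the sharp constant.

**Lemma 6.** *Let $\theta\in[0,1]$, $\tau\ge0$ and $\kappa(\tau)=\frac{64}{27}\big(1+\frac5{1+4\tau}\big)$. Then*

$$(1+4\theta)^2g_t(\theta)\le\kappa(\tau)\big(v_t(\tau)-\tau\big),\qquad (1+4\theta)^2g_t(\theta)\le\tfrac{64}{27}\,t, \tag{13}$$

$$(1+4\theta)^2G_t(\mathrm{Id},\theta)\le\kappa(\tau)\big(\operatorname{tr}C_t(\tau)+n\big). \tag{14}$$

Finally, the information has two lower bounds. The first says that the outcome of a sensitive forecast is informative. The second bounds the spread of the spectrum of $W_t$ in terms of its determinant.

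**Lemma 7.** *For $\theta\in[0,1]$,*

$$I_t(\theta)\ge\sum_{s\le t}\frac{g_s(\theta)}{v_s(\theta)}, \tag{15}$$

$$(1+4\theta)\big(\sqrt{I_t(\theta)}+4\big)\ge(1+t^2)^{-n/(2t)}\,\frac{\sqrt t}{V_t(\theta)}. \tag{16}$$

*Consequently,*

$$1+I_t(\theta)\ge \frac{c\,t}{n^2},\qquad (1+4\theta)^2I_t(\theta)\ge(1-o(1))\frac{t}{V_t(\theta)^2}, \tag{17}$$

*where $o(1)\to0$ as $t\to\infty$ for fixed $n$, uniformly over designs and $\theta$.*

The proof of (16) pairs each forward innovation with the corresponding backward innovation. For $n=1$, $u_t=1$ and $\theta=0$, this is essentially the product of consecutive differences used by Roll (1984).

## 6 Hard designs

Fix an integer $1\le m<n$ and an even $L\ge2$. Call the coordinates $1,\dots,m$ *busy* and the others *idle*. Start from the cyclic design, in which $u_t=e_j$ for the busy $j$ with $j\equiv t\pmod m$. Then overwrite some steps, in two ways.

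* A *query* of an idle coordinate $j$ is a single step with $u_t=e_j$.
* A *probe* of an idle coordinate $j$ occupies the steps $s,\dots,s+L$. Its *age* $a$ is $s$ minus the time of the last query of $j$, or $a=s$ if there was none. It sets
$$u_{s+i}=\begin{cases}e_1,& i\text{ even},\\ \sqrt{1-\delta^2}\,e_1+\delta e_j,& i\text{ odd},\end{cases}\qquad \delta=\frac1{\sqrt{2La}} .$$

Probes and queries may not overlap, and two probes of the same coordinate must be separated by a query of it.

A probe adds a weak oscillation to the observations of the first coordinate, with amplitude proportional to the idle coordinate. The filter has to separate this oscillation from observation noise, so its estimate depends strongly on $\theta$.

**Lemma 8.** *There is a number $a_0(L)$, depending only on $L$, such that the following holds. After a probe of $j$ of age $a\ge a_0(L)$,*

$$G_t(e_j^*,0)\ge\frac{64}{27}\Big(1-\frac1L\Big)a$$

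*for all $t\ge s+L$ that precede the next query of $j$.*

In contrast, the information that a probe can add is bounded independently of its age.

**Lemma 9.** *If $J_t$ of the first $t$ steps are overwritten, then $I_t(0)\le t/m^2+c(1+J_t)$.*

These lemmas explain the constant in Theorem 2. Each of the $n-m$ idle coordinates accumulates sensitivity at rate $\frac{64}{27}$ per step, while information accumulates at rate $m^{-2}$. The ratio is $\frac{64}{27}m^2(n-m)$, which is largest when one third of the coordinates are idle.

## 7 Conclusion And Future Work

We determined the cost of learning the variances in (1) for forecasting and for state estimation. Parameter errors of order $T^{-1/2}$ are compatible with a filter error that never vanishes, and with a regret of order $n^3\log T$. Both costs are unavoidable, and the plug-in filter attains their leading constants for large $n$.

Our upper bounds assume unit observation vectors, Gaussian noise and a bounded variance ratio. We have not treated the regime $\theta\to\infty$. The exact limits for fixed $n$ also remain open, including whether $\mathrm{State}(n,T)$ converges to the left endpoint of (8) when $n$ is large.

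# Supplementary Material

## A Outline

Theorem 3 is proved in Section B. Section C proves Lemmas 5–7 and Corollary 4, and Section D proves Lemmas 8 and 9. Theorems 1 and 2 follow in Sections E and F. We first record three elementary facts.

For $x\in\mathbb R^t$, put $p_r=\sum_{s=r}^t x_su_s$, so that $p_{t+1}=0$. Then $x^*K_tx=\sum_{r\le t}|p_r|^2$, and

$$|x|^2=\sum_{r\le t}|p_r-p_{r+1}|^2\le4\sum_{r\le t}|p_r|^2 .$$

Equality forces $p_r=-p_{r+1}$ for all $r\le t$, and hence $x=0$. Since also $p_1=U_t^*x$, we have

$$K_t\succ\tfrac14\mathrm{Id},\qquad K_t\succeq U_tU_t^*. \tag{18}$$

The first bound appears, without strictness, in Lemma 4 of Kozdoba et al. (2022).

It follows that the eigenvalues $w_i(\theta)=w_i(0)/(1+\theta w_i(0))$ lie in $(0,4)$. On this interval the map $w\mapsto w/(1+\theta w)$ has derivative between $(1+4\theta)^{-2}$ and $1$. By (5) and (6),

$$(1+4\theta)^{-3}G_t(A,0)\le G_t(A,\theta)\le G_t(A,0),\qquad (1+4\theta)^{-4}I_t(0)\le I_t(\theta)\le I_t(0). \tag{19}$$

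Finally, if $0\le x_t\le c$ and $a\ge1$, then

$$\sum_t\frac{x_t}{a+\sum_{s<t}x_s}\le(1+c)\log\Big(1+\frac1a\sum_tx_t\Big). \tag{20}$$

Indeed, $y\le(1+c)\log(1+y)$ for $y\in[0,c]$, and the resulting sum telescopes.

## B Proof of Theorem 3

Fix the design, $t$ and $A$. Let $y_i$ be the coordinates of $Y^t$ in an orthonormal eigenbasis of $K_t$. Then $y_i=\sigma w_i(\theta)^{-1/2}\zeta_i$, where the $\zeta_i$ are independent standard Gaussians. Let $\gamma_i$ be the image of the $i$-th eigenvector under $A\Gamma_t$. Write

$$\mu(\tau)=A\bar x_t(\tau)=\sum_i\gamma_iw_i(\tau)y_i,\qquad G=G_t(A,\theta)=\sum_i|\gamma_i|^2w_i(\theta)^3,\qquad I=I_t(\theta).$$

Since $w_i'=-w_i^2$ and $w_i(\tau)\le5w_i(\theta)$, we have, for $\tau\in[0,1]$ and $k=1,2,3$,

$$\mathbb E|\mu^{(k)}(\tau)|^2=\sigma^2(k!)^2\sum_i|\gamma_i|^2\frac{w_i(\tau)^{2k+2}}{w_i(\theta)}\le c\,\sigma^2G. \tag{21}$$

Put $\xi_i(\tau)=w_i(\tau)-\bar w(\tau)$, so that $|\xi(\tau)|^2=2I_t(\tau)$. Define

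$$\Lambda=\tfrac12\sum_i\xi_i(\theta)(\zeta_i^2-1).$$

By symmetry, $\mathbb E\Lambda^2\zeta_i\zeta_j=0$ for $i\ne j$. Since $\mathbb E(\zeta_i^2-1)^2\zeta_i^2=10$, we also have $\mathbb E\Lambda^2\zeta_i^2=I+2\xi_i(\theta)^2\le I+32$. Hence

$$\mathbb E\,\Lambda^2|\mu'(\theta)|^2\le\sigma^2G\,(I+32). \tag{22}$$

**Proof of (a).** We use the fact that a polynomial $P$ of degree at most two in Gaussian variables satisfies $\|P\|_{L^8}\le7\|P\|_{L^2}$ (Janson, 1997, Chapter 5). We also use $\mathbb E|x|^4\le3(\mathbb E|x|^2)^2$ for centered Gaussian vectors $x$, and $\sup|f|\le\int_0^1(|f|+|f'|)$. All suprema are over $[0,1]$.

By (21),

$$\big\|\sup|\mu'|\big\|_{L^4}+\big\|\sup|\mu''|\big\|_{L^4}\le c\,\sigma\sqrt G. \tag{23}$$

As $|\hat\theta_t-\theta|\le1$, this proves (9) when $I\le1$. From now on assume $I>1$.

Differentiating $\ell$ gives

$$\ell'(\tau)=-t\,\frac{\sum_i\xi_i(\tau)w_i(\tau)y_i^2}{\sum_iw_i(\tau)y_i^2}.$$

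Since $w_i(\tau)/w_i(\theta)=1+(\theta-\tau)w_i(\tau)$, the quantity $-\ell'(\tau)$ is a positive multiple of $\sum_ib_i(\tau)\zeta_i^2$, where

$$b_i(\tau)=\frac{\xi_i(\tau)\big(1+(\theta-\tau)w_i(\tau)\big)}{|\xi(\tau)|^2}.$$

We have $\sum_i\xi_i=0$ and $\sum_i\xi_iw_i=|\xi|^2$. Therefore

$$\sum_ib_i(\tau)\zeta_i^2=\theta-\tau+Z(\tau),\qquad Z(\tau):=\sum_ib_i(\tau)(\zeta_i^2-1).$$

Step 3 of the algorithm, with $\tau=\theta$, gives $(\theta-\hat\theta_t+Z(\hat\theta_t))(\theta-\hat\theta_t)\le0$. Thus

$$|\hat\theta_t-\theta|\le|Z(\hat\theta_t)|. \tag{24}$$

The vector $\xi^{(k)}$ is $(-1)^kk!$ times the centered version of $(w_i^{k+1})_i$. The maps $w\mapsto w^2$ and $w\mapsto w^3$ are Lipschitz on $[0,4]$, so the pairwise formula in (6) gives $|\xi'|+|\xi''|\le c|\xi|$. Together with (19), this yields $|b^{(k)}(\tau)|\le cI^{-1/2}$ for $k=0,1,2$. Since $\mathbb EZ^{(k)}(\tau)^2=2|b^{(k)}(\tau)|^2$, we obtain

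$$\big\|\sup|Z|\big\|_{L^8}+\big\|\sup|Z'|\big\|_{L^8}\le cI^{-1/2}. \tag{25}$$

The first bound in (9) follows from (24) and (25).

For the second bound, note that $Z(\theta)=\Lambda/I$. Applying (24) twice gives

$$|\hat\theta_t-\theta|\le|\Lambda|/I+\sup|Z|\,\sup|Z'|.$$

By Taylor's formula,

$$|\mu(\hat\theta_t)-\mu(\theta)|\le\frac{|\Lambda|\,|\mu'(\theta)|}{I}+\sup|Z|\,\sup|Z'|\,\sup|\mu'|+(\sup|Z|)^2\sup|\mu''| .$$

By (22), (23), (25) and Hölder's inequality, the right side has $L^2$ norm at most $\sigma\sqrt G\,(\sqrt{I+32}+c)/I$. Squaring proves (9). ∎

**Proof of (b).** Use the parameters $\theta$ and $s=\log\sigma^2$. Let $q$ have density proportional to $\sin^2(\pi\theta/\varepsilon)\sin^2(\pi s)$ on $[0,\varepsilon]\times[0,1]$. Consider the vector field

$$D=\partial_\theta-\bar w(\theta)\,\partial_s .$$

It has zero divergence, and $\int(D\log q)^2dq\le c/\varepsilon^2$.

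Let $p$ be the density of $Y^t$. Then

$$\partial_\theta\log p=\tfrac12\sum_iw_i(\zeta_i^2-1),\qquad \partial_s\log p=\tfrac12\sum_i(\zeta_i^2-1),$$

so $D\log p=\Lambda$. Put $\rho=e^{-s}qp$, which vanishes on the boundary of the rectangle. For each fixed value of $Y^t$, integration by parts gives

$$\iint|\mu'|^2\rho\,d\theta\,ds=\iint\langle\hat\mu-\mu,\ D(\rho\mu')\rangle\,d\theta\,ds=\iint\langle\hat\mu-\mu,\ F\rangle\,\rho\,d\theta\,ds,$$

where $\mu=\mu(\theta)$ and $F=\mu''+(\Lambda+\bar w+D\log q)\,\mu'$. Integrating over $Y^t$ and applying the Cauchy–Schwarz inequality,

$$\Big(\int G_t(A,\theta)\,dq\Big)^2\le\int\mathcal E(\hat\mu)\,dq\cdot\int\sigma^{-2}\,\mathbb E|F|^2\,dq .$$

By (19), the left side is at least $(1+4\varepsilon)^{-6}G_t(A,0)^2$. By (19), (21), (22) and the triangle inequality, the last factor is at most $G_t(A,0)\big(\sqrt{I_t(0)}+c/\varepsilon\big)^2$. This proves (10). ∎

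## C Proofs of Lemmas 5–7 and Corollary 4

**Proof of Lemma 5.** Let $P=C_{t-1}(\tau)+\mathrm{Id}$ and $v=v_t(\tau)=\langle Pu_t,u_t\rangle+\tau$. Gaussian conditioning gives $C_t(\tau)=P-Pu_tu_t^*P/v$. Since $|u_t|=1$,

$$|Pu_t|^2\ge(v-\tau)^2\ge v(v-2\tau).$$

Hence $\operatorname{tr}C_t(\tau)+v\le\operatorname{tr}C_{t-1}(\tau)+n+2\tau$. Summing proves (12). The bound on $V_t$ follows from the AM–GM inequality. ∎

**Proof of Lemma 6.** Write the eigenvalues of $K_{t-1}$ as $x_i+\frac14$, where $x_i>0$ by (18). The last column of $K_t$ consists of the vector $k=\Gamma_{t-1}^*u_t$ followed by the entry $t$. Let $k_i$ be the coordinates of $k$ in the eigenbasis of $K_{t-1}$. The Schur complement of the leading block of $K_t-\frac14\mathrm{Id}$ is positive, so

$$\sum_i k_i^2/x_i\le t .$$

Put $a=\theta+\frac14$ and $\nu=\tau+\frac14$. Then

$$g_t(\theta)=\sum_i\frac{k_i^2}{(x_i+a)^3},\qquad v_t(\tau)-\tau=t-\sum_i\frac{k_i^2}{x_i+\nu}\ \ge\ \sum_i\frac{\nu\,k_i^2}{x_i(x_i+\nu)} .$$

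The ratio of corresponding terms in the two sums is

$$\frac{x_i}{(x_i+a)^3}+\frac{x_i^2}{\nu(x_i+a)^3}\le\frac4{27a^2}+\frac4{27a\nu}\le\frac{\kappa(\tau)}{(1+4\theta)^2},$$

since the two fractions are maximized at $x_i=a/2$ and $x_i=2a$ respectively. This proves the first bound in (13). The second follows from $v_t(\tau)-\tau\le t$ by letting $\tau\to\infty$.

For (14), continue the design with $u_{t+1}=e_j$. Then (13) reads

$$(1+4\theta)^2G_t(e_j^*,\theta)\le\kappa(\tau)\big(\langle C_t(\tau)e_j,e_j\rangle+1\big).$$

Summing over $j$ completes the proof. ∎

**Proof of Lemma 7.** We suppress $\theta$ and put $\Sigma=K_t+\theta\,\mathrm{Id}$. Let $f_s\in\mathbb R^t$ be the coefficient vector of the innovation, so that $Y_s-\bar y_s=\langle f_s,Y^t\rangle$. It is supported on $[1,s]$, its $s$-th entry is $1$, and $f_r^*\Sigma f_s=v_s\mathbf 1_{r=s}$.

The vectors $\Sigma^{1/2}f_s/\sqrt{v_s}$ form an orthonormal basis. In this basis, $W_t$ has the matrix

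$$M_{rs}=\frac{\langle f_r,f_s\rangle}{\sqrt{v_rv_s}} .$$

Therefore

$$I_t=\tfrac12\|M-\bar w\,\mathrm{Id}\|_{HS}^2\ge\sum_{r<s}M_{rs}^2. \tag{26}$$

The first $s-1$ entries of $f_s$ form the vector $-\alpha$, where $\alpha=W_{s-1}\Gamma_{s-1}^*u_s$. On these coordinates, $W_{s-1}=\sum_{r<s}f_rf_r^*/v_r$. So for each fixed $s$,

$$\sum_{r:\,r<s}M_{rs}^2=\frac{\alpha^*W_{s-1}\alpha}{v_s}=\frac{g_s}{v_s}.$$

Together with (26), this proves (15).

To prove (16), let $\Sigma'=\Sigma+t^2U_tU_t^*$, and orthogonalize the standard basis with respect to $\Sigma'$ in reverse order. This gives vectors $b_s$ supported on $[s,t]$, with $s$-th entry $1$, such that $b_r^*\Sigma'b_s=v'_s\mathbf 1_{r=s}$ for some $v'_s>0$. By (18), the matrix $\Sigma^{-1/2}U_tU_t^*\Sigma^{-1/2}$ has norm at most $1$. Its rank is at most $n$. Hence

$$\prod_sv'_s=\det\Sigma'\le(1+t^2)^n\det\Sigma. \tag{27}$$

Fix $s$. Put $d_s=(v_sv'_s)^{-1/2}$, and expand

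$$\frac{b_s}{\sqrt{v'_s}}=\sum_r\beta_r\frac{f_r}{\sqrt{v_r}},\qquad \beta_r=\frac{f_r^*\Sigma b_s}{\sqrt{v_rv'_s}},\qquad \sum_r\beta_r^2=\frac{b_s^*\Sigma b_s}{v'_s}\le1 .$$

The supports of $f_s$ and $b_s$ meet only at $s$, so $\langle f_s,b_s\rangle=1$. Taking the inner product of the expansion with $f_s/\sqrt{v_s}$ gives

$$d_s=\sum_rM_{sr}\beta_r. \tag{28}$$

Now let $r\le s$. Every index in the support of $f_r$ is at most every index in the support of $b_s$. By the definition of $K_t$, it follows that $f_r^*K_tb_s=\langle\Gamma_tf_r,x\rangle$, where $x=U_t^*b_s$. Thus

$$\beta_r=\theta d_s\mathbf 1_{r=s}+\epsilon_r,\qquad \epsilon_r=\frac{\langle\Gamma_tf_r,x\rangle}{\sqrt{v_rv'_s}}\qquad(r\le s).$$

We have $\Gamma_tW_t\Gamma_t^*\preceq t\,\mathrm{Id}$ because $C_t\succeq0$. We also have $t^2|x|^2\le v'_s$ by the definition of $\Sigma'$. Consequently,

$$\sum_{r\le s}\epsilon_r^2\le\frac{x^*\Gamma_tW_t\Gamma_t^*x}{v'_s}\le\frac1t .$$

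By (18), the operator norm of $M$ is at most $4/(1+4\theta)$. So each row of $M$ has length at most $4$, and $1-\theta M_{ss}\ge(1+4\theta)^{-1}$. Splitting (28) into $r\le s$ and $r>s$, we obtain

$$\frac{d_s}{1+4\theta}\le(1-\theta M_{ss})\,d_s\le\Big(\sum_{r:\,r>s}M_{sr}^2\Big)^{1/2}+\frac4{\sqrt t}.$$

Take Euclidean norms over $s$ and use (26). This gives $|d|\le(1+4\theta)(\sqrt{I_t}+4)$. On the other hand, the AM–GM inequality and (27) give

$$|d|\ge\sqrt t\,\Big(\prod_sv_sv'_s\Big)^{-1/(2t)}\ge(1+t^2)^{-n/(2t)}\frac{\sqrt t}{V_t}.$$

This proves (16).

Finally, $V_t\le n+2$ by Lemma 5. The factor $(1+t^2)^{-n/(2t)}$ is at least $c$ when $t\ge n^2$, and it tends to $1$ for fixed $n$. Both statements in (17) follow, the first being trivial for $t<n^2$. ∎

**Proof of Corollary 4.** Combine Theorem 3, taking $\varepsilon=1$, with (19). The prior in (10) does not depend on $t$, so the lower bounds can be summed over $t$. This gives the first two statements.

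By (13) with $\tau=\theta$, we have $g_t(\theta)/v_t(\theta)\le c$. Then (15) and (20) give

$$\sum_{t\le T}\frac{g_t(\theta)/v_t(\theta)}{1+I_{t-1}(\theta)}\le c\log T. \tag{29}$$

The case $\theta=0$ implies the last statement. ∎

## D Proofs of Lemmas 8 and 9

**Proof of Lemma 8.** Take $\sigma=1$ and $\theta=0$. Then $Y_s=X_{s,1}$. Let $Y^\circ=X_{s-a,j}$. This is the observation made at the previous query of $j$, or $0$ if there was none.

Write $u_{s+i}=\gamma_ie_1+\delta_ie_j$. For $0\le i\le L$, define

$$\tilde Y_i=Y_{s+i}-\gamma_iY_s-\delta_iY^\circ=\gamma_i(X_{s+i,1}-X_{s,1})+\delta_i(X_{s+i,j}-X_{s-a,j}).$$

Note that $\tilde Y_0=0$. Put $Z_i=\tilde Y_i-\tilde Y_{i-1}$ for $1\le i\le L$, and write $Z=E^*Y^t$ for the corresponding $t\times L$ matrix $E$.

We first identify the filter. Let $\mathcal H$ be the linear span of the variables $h_{r,j}$ with $s-a<r\le t$ and the variables $h_{r,1}$ with $s<r\le s+L$. It contains the $Z_i$ and $X_{t,j}-Y^\circ$. The projection onto $\mathcal H$ of each observation up to time $t$ lies in the span of the $Z_i$:

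* Observations up to time $s$ are orthogonal to $\mathcal H$.
* The projection of $Y_{s+i}$ is $\tilde Y_i$, for $1\le i\le L$.
* Later observations do not involve coordinate $j$. Their projections are therefore multiples of $X_{s+L,1}-X_{s,1}$, which equals $\tilde Y_L$ because $L$ is even.

Hence the residual of $X_{t,j}-Y^\circ$ after regression on $Z$ is orthogonal to all of $Y^t$. Put $\Omega=\mathrm{Cov}(Z)=E^*K_tE$ and $k=\mathrm{Cov}(Z,\,X_{t,j}-Y^\circ)$. We have shown that

$$\mathbb E[X_{t,j}\mid Y^t]=Y^\circ+\langle E\Omega^{-1}k,\ Y^t\rangle=:\langle\alpha,Y^t\rangle .$$

By (4), $\alpha=K_t^{-1}\Gamma_t^*e_j$. So for any nonzero $\psi\in\mathbb R^L$, the Cauchy–Schwarz inequality gives

$$G_t(e_j^*,0)=\alpha^*K_t^{-1}\alpha\ge\frac{\langle\alpha,E\psi\rangle^2}{\psi^*\Omega\psi}. \tag{30}$$

Choose $\psi_i=(-1)^{i+1}/\sqrt{2L}$. Then $\psi_i=\sqrt a\,(\delta_i-\delta_{i-1})$ and $|\psi|^2=\frac12$. Direct computation gives

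$$\mathrm{Cov}(\tilde Y_i,\tilde Y_l)=(\gamma_i\gamma_l+\delta_i\delta_l)\min(i,l)+a\delta_i\delta_l,\qquad \mathrm{Cov}(\tilde Y_i,\,X_{t,j}-Y^\circ)=\delta_i(a+i).$$

Let $E_0$ be the matrix defined by $(E_0^*Y^t)_i=Y_{s+i}-Y_{s+i-1}$. As $a\to\infty$,

$$\Omega\to\mathrm{Id}+\psi\psi^*,\qquad \frac{k}{\sqrt a}\to\psi,\qquad \|E-E_0\|_{HS}\to0,\qquad \Big|\frac{\alpha}{\sqrt a}-\frac23E_0\psi\Big|\to0 .$$

The errors in these limits are bounded in terms of $a$ and $L$ alone.

Now $\psi^*\Omega\psi\to\frac34$, and $|E_0\psi|^2=\frac{4(L-1)+2}{2L}=2-\frac1L$. So the right side of (30), divided by $a$, tends to

$$\frac49\Big(2-\frac1L\Big)^2\cdot\frac43=\frac{64}{27}\Big(1-\frac1{2L}\Big)^2>\frac{64}{27}\Big(1-\frac1L\Big).$$

This proves the lemma. ∎

**Proof of Lemma 9.** Let $\varphi(\lambda)=(1/\lambda-2/m)^2$. Since the mean minimizes the sum of squared deviations, $2I_t(0)\le\operatorname{tr}\varphi(K_t)$.

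Let $K'$ be the principal submatrix of $K_t$ on the steps that were not overwritten. By Cauchy interlacing, the numbers of eigenvalues of $K_t$ and of $K'$ above any level differ by at most $J_t$. On $[\frac14,\infty)$, the function $\varphi$ is at most $16$ and has total variation at most $20$. Hence

$$2I_t(0)\le\big\|K'^{-1}-\tfrac2m\mathrm{Id}\big\|_{HS}^2+36J_t .$$

The matrix $K'$ has one block for each busy coordinate $j$. If the remaining visits to $j$ occur at times $t_1<\dots<t_p$, the block is $(\min(t_i,t_l))_{i,l}$. Put $\Delta_i=t_i-t_{i-1}$, with $t_0=0$ and $\Delta_{p+1}=\infty$. The inverse of the block is tridiagonal, with diagonal entries $1/\Delta_i+1/\Delta_{i+1}$ and off-diagonal entries $-1/\Delta_{i+1}$.

We have $\Delta_1\ge j$, and $\Delta_i\ge m$ for $i\ge2$. So the squared norm above has the following contributions.

* The off-diagonal entries contribute at most $2t/m^2$.
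* The first diagonal entry of block $j$ contributes at most $4/j^2$.
* Any other diagonal entry equals $2/m$, unless it is last in its block or one of the steps $t_i\pm m$ was overwritten. There are at most $m+2J_t$ such exceptions, and each contributes at most $4/m^2$.

Adding these contributions proves the lemma. ∎

## E Proof of Theorem 1

By Corollary 4, it suffices to work at $\theta=0$, and we omit this argument. For real $N\ge1$, put

$$\phi(N)=N\log\big(1+\min\{N,\ n,\ n^3/N\}\big)\asymp N\log\Big(1+\frac{\min\{n,N\}}{1+N/n^2}\Big).$$

**Upper bounds.** By (13), $g_T\le cT$. By (12) and (14), $G_T(\mathrm{Id})\le cnT$. Together with (17), these give

$$\mathrm{Last}(n,T)\le c\min\{T,n^2\},\qquad \mathrm{State}(n,T)\le cn^3 .$$

For the regret, extend the design arbitrarily. Let $N\ge2$ be a power of two, and put $x_t=g_t/N$ for $N/2<t\le N$. Since $g_t\le cv_t$ and $v_t\le N$, we have $x_t\le g_t/v_t\le c$. By (12), $\sum_tx_t\le c\min\{n,N\}$. By (15) and (17),

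$$1+I_{t-1}\ge c\Big(1+\frac N{n^2}+\sum_{N/2<s<t}x_s\Big).$$

So by (20), the times in $(N/2,N]$ contribute at most $c\,\phi(N)$ to (11).

It remains to sum over the powers of two $N\le2T$. Changing $N$ by a factor of at most two changes $\phi(N)$ by a bounded factor. For $N\le n^3$ we have $\phi(2^{-i}N)\le(1+i)2^{-i}\phi(N)$, and for $N\ge n^3$ we have $\phi(N)\asymp n^3$. The sum is therefore at most $c\,\phi(T)$ if $T\le n^3$, and at most $cn^3\log(1+T/n^3)$ otherwise.

**Lower bounds.** Take $L=2$, and let $T_0$ be a sufficiently large absolute constant.

For $2\le T\le T_0$, all the claimed rates are bounded. The design $u_t=e_1$ has $g_T=G_T(\mathrm{Id})=1$ and $I_t\le8t$, which gives the lower bounds in this range. Assume from now on that $T>T_0$.

*Last forecast.* Take $m=n-1$. End the design with one probe, followed by a query at time $T$. Lemmas 8 and 9 give $g_T\ge cT$ and $1+I_{T-1}\le c'(1+T/n^2)$, as required.

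*State.* Here $T\ge n^3$. Take $m=\lceil n/2\rceil$, and end the design with one probe of each idle coordinate. All ages are at least $T/2$. Hence $G_T(\mathrm{Id})\ge cnT$, while $1+I_T\le c'(T/n^2+n)\le2c'T/n^2$.

*Regret.* Again take $m=\lceil n/2\rceil$. A *round* of size $k$ consists of $4k$ consecutive steps, in which $k$ distinct idle coordinates are in turn probed and then immediately queried.

Suppose first that $T\le n^3$. Use one round of size $k=\min\{\lfloor n/2\rfloor,\lfloor T/8\rfloor\}$, ending at time $T$. At its $i$-th query, $g_t\ge cT$ and $1+I_{t-1}\le c'(T/n^2+i)$. So (11) is at least

$$cT\sum_{i=1}^k\frac1{T/n^2+i}\ge cT\log\Big(1+\frac k{1+T/n^2}\Big)\ge c'\phi(T).$$

Suppose next that $T\ge n^3$, and let $N_0=\max\{n^3,T_0\}$. Use rounds of size $\lfloor n/2\rfloor$ ending at the times $N=2^rN_0\le T$, for $r=0,1,\dots$, with the coordinates always in the same order.

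In the round ending at $N$, every age is at least $N/2-3$, so each query has $g_t\ge cN$. Moreover,

$$J_N\le2n(r+1)\le2n\,2^r\le2N/n^2,$$

so $1+I_{t-1}\le c'N/n^2$ throughout the round. Each round therefore contributes at least $cn^3$ to (11). The number of rounds is $1+\lfloor\log_2(T/N_0)\rfloor\ge c\log(1+T/n^3)$. This completes the proof. ∎

## F Proof of Theorem 2

In this section $n$ is fixed.

**Lower bounds.** Fix $m$, an even $L$, and $\varepsilon\in(0,1]$. Put

$$\beta=\frac{64}{27}\Big(1-\frac1L\Big)(1+4\varepsilon)^{-6}.$$

In each of the designs below, $J_t=o(t)$ at the times considered. By Lemma 9, the denominator in (10) is then at most $(1+o(1))\,t/m^2$.

For the state, end the design with one probe of each idle coordinate. All ages are $T-O(1)$. Lemma 8 and (10) give

$$\liminf_{T\to\infty}\mathrm{State}(n,T)\ge\beta\,m^2(n-m).$$

For the last forecast, take $m=n-1$ and end the design with a probe and a query. In the same way, $\liminf_T\mathrm{Last}(n,T)\ge\beta(n-1)^2$.

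For the regret, we use a single infinite design. For every sufficiently large integer $r$, starting at time $r^2$, probe and then query each idle coordinate, always in the same order. Then $J_t=O(\sqrt t)$. After the first such round, the ages in round $r$ equal $2r-L-2$. By Lemma 8 and (10), each query in round $r$ has Bayes excess error at least

$$(1-o(1))\,\beta\,\frac{2r\,m^2}{r^2}.$$

The prior is the same for all queries. Summing over the $n-m$ idle coordinates and over $r\le\sqrt T-1$ gives

$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(n,T)}{\log T}\ge\beta\,m^2(n-m).$$

Letting $L\to\infty$ and $\varepsilon\to0$, and maximizing over $m$, proves the lower bounds.

**Upper bounds.** All the error terms below are uniform over designs, $\sigma$ and $\theta$. By (9) and (17), Algorithm 1 satisfies

$$\mathcal E(A\hat x_t)\le(1+o(1))\,(1+4\theta)^2G_t(A,\theta)\,\frac{V_t(\theta)^2}{t}\qquad(t\to\infty). \tag{31}$$

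For the last forecast, insert the second bound of (13) and the bound $V_t(\theta)\le n+2$. This gives $\limsup_T\mathrm{Last}(n,T)\le\frac{64}{27}(n+2)^2$.

For the other two quantities, set $\tau=\sqrt n$, $\bar n=n+2\tau$ and $\kappa=\kappa(\tau)$. Then $\theta\le\tau$, $\bar n\le3n$ and $\kappa\le\frac{64}{27}+cn^{-1/2}$. From here on, $v_t$ and $V_t$ written without an argument are evaluated at $\tau$. Recall that $v_t(\theta)\le v_t$ and $V_t(\theta)\le V_t$.

*State.* Let $b=\operatorname{tr}C_T(\tau)/T$. By (12) and the AM–GM inequality, $V_T\le\bar n-b$. Then (14) and (31) give

$$\mathcal E(\hat x_T)\le(1+o(1))\,\kappa\,\Big(b+\frac nT\Big)(\bar n-b)^2\le\frac4{27}\,\kappa\,\bar n^3+o(1).$$

The main term is at most $\frac{256}{729}n^3+cn^{5/2}$.

*Regret.* Call step $t$ *heavy* if $v_t>n^2$. By (9) and (29), the steps that are not heavy contribute at most $cn^2\log T$ in total.

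Summation by parts in (12) gives

$$\sum_{t\le T}\frac{v_t}t\le\bar n\,(1+\log T). \tag{32}$$

By (13) and (31), a heavy step $t\ge2$ contributes at most $(1+o(1))\,\kappa\,v_tV_{t-1}^2/t$. In view of (32) and $V_{t-1}\le\bar n$, the heavy steps together contribute at most $\kappa H_T+o(\log T)$, where

$$H_T=\sum_{2\le t\le T,\ t\text{ heavy}}\frac{v_t}{t}\,V_{t-1}^2 .$$

Define

$$b_t=\frac1t\sum_{s\le t,\ s\text{ heavy}}v_s\ \in[0,\bar n].$$

By (12), at most $3t/n$ of the first $t$ steps are heavy. Apply the AM–GM inequality to $v_1,\dots,v_t$ after dividing each heavy term by $\sqrt n$. This gives

$$V_t\le n^{3/(2n)}\Big(\bar n-b_t+\frac{b_t}{\sqrt n}\Big)\le n'-b_t,\qquad n':=n+c\sqrt n,$$

where $c$ is a sufficiently large absolute constant. In particular we may take $n'\ge\bar n$.

Put $\Delta_t=b_t-b_{t-1}$. The quantity $\Delta_t+b_{t-1}/t$ equals $v_t/t$ if $t$ is heavy, and equals $0$ otherwise. Hence

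$$H_T\le\sum_{t=2}^T\frac{b_{t-1}(n'-b_{t-1})^2}{t}+\sum_{t=2}^T\Delta_t\,(n'-b_{t-1})^2. \tag{33}$$

The first sum is at most $\frac4{27}n'^3\log T$.

For the second sum, let $\Phi(b)=-(n'-b)^3/3$. Since $|\Phi''|\le2n'$ on $[0,n']$,

$$\Delta_t\,(n'-b_{t-1})^2\le\Phi(b_t)-\Phi(b_{t-1})+n'\Delta_t^2 .$$

The differences of $\Phi$ telescope to at most $n'^3/3$. Also $|\Delta_t|\le\max\{v_t,\bar n\}/t$, which is at most $2$ for $t\ge\bar n$ because $v_t\le t+\tau$. By (32),

$$\sum_{t=2}^T\Delta_t^2\le O_n(1)+2\sum_{t=2}^T\frac{v_t+\bar n}{t}\le O_n(1)+4\bar n\log T .$$

So the second sum in (33) is at most $cn^2\log T+O_n(1)$.

Combining these estimates, we obtain

$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(n,T)}{\log T}\le\frac4{27}\,\kappa\,n'^3+cn^2\le\frac{256}{729}\,n^3+c'n^{5/2}.$$

This completes the proof. ∎
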